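\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}[prop]{Definition}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{rem}[prop]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Characterizations of stable phase retrieval]{Sharp and higher rank characterizations of stable phase retrieval in Banach lattices}
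\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cam\'u\~nez, Garc\'ia-S\'anchez and de Hevia proved that a subspace of a complex Banach lattice fails stable phase retrieval exactly when it contains $m$-separated almost perpendicular pairs, where $0<m<\frac1{\sqrt2}-\frac12$. We show that the optimal constant is $m=1$, that it can be raised in a given lattice if and only if the lattice has finite cotype, and we compute it in every infinite dimensional $L_p$-space. We also extend the characterization, with explicit bounds, to the recovery of $r$-tuples up to a unitary matrix.
\end{abstract}

\maketitle

\section{Introduction}

A detector in a diffraction experiment registers the intensity of a wave but not its phase, and a similar loss occurs in quantum tomography and in audio processing. Phase retrieval asks when the signal can nevertheless be reconstructed. Its stable version also requires the reconstruction to tolerate small errors in the data (see the survey \cite{GKR}). Much of the mathematical literature concerns frames, following \cite{BCE}. Freeman, Oikhberg, Pineau and Taylor \cite{FOPT} placed the problem in the setting of Banach lattices, which is the one adopted here.

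Our references for Banach lattices are \cite{LT,MN}. The scalar field $\K$ is $\R$ or $\C$, and a complex Banach lattice is the complexification of a real one. By Kakutani's theorem, any finitely many vectors lie in an ideal that can be identified with a space $C(K)$. Hence a continuous positively homogeneous function of finitely many scalars can be evaluated at vectors of the lattice, and inequalities between such expressions can be verified pointwise. This is \emph{Krivine's functional calculus}, and it commutes with lattice homomorphisms.

A subspace $E$ of a Banach lattice $X$, not necessarily closed, does \emph{stable phase retrieval (SPR)} if there is a constant $C$ such that
\begin{equation}\label{eq:SPR}
 d(f,g):=\min_{|\lambda|=1}\|f-\lambda g\|\le C\,\||f|-|g|\|\qquad (f,g\in E).
\end{equation}
There is a natural version for signals with several components. For a row $f=(f_1,\dots,f_r)\in X^r$, put $|f|=(\sum_j|f_j|^2)^{1/2}$ and $\|f\|=\||f|\|$. Then $|fU|=|f|$ for every unitary $r\times r$ matrix $U$ over $\K$. We say that $E$ does \emph{stable phase retrieval of rank $r$ (SPR$_r$)} if, for some $C$,
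\begin{equation}\label{eq:SPRr}
 d(f,g):=\min_{U}\|f-gU\|\le C\,\||f|-|g|\|\qquad (f,g\in E^r).
\end{equation}
The least such constant is denoted by $C_r(E)$, with $C_r(E)=\infty$ if there is none. The case $r=1$ is \eqref{eq:SPR}.

Cam\'u\~nez, Garc\'ia-S\'anchez and de Hevia \cite{CGH} showed that a complex subspace fails SPR precisely when it contains unit vectors $u,v$ with $d(u,v)\ge m$ and $\||\re(u\overline v)|^{1/2}\|$ arbitrarily small. Here $m$ is any positive number below $\frac1{\sqrt2}-\frac12\approx0.207$. We improve this theorem in two directions.

In Section~\ref{sec:sharp} we determine how large $m$ can be (Theorem~\ref{thm:sharp}). The characterization holds in all complex Banach lattices exactly for $0<m\le1$. In a given lattice it holds for some $m>1$ if and only if the lattice has finite cotype. In an infinite dimensional $L_p$-space, the supremum of the valid constants is
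\[
 \sqrt2\quad(1\le p\le2),\qquad\qquad
 \Bigl(\frac1\pi\int_0^\pi|\cos t|^p\,dt\Bigr)^{-1/p}\quad(2\le p<\infty).
\]
In Section~\ref{sec:rank} we characterize SPR$_r$ for every $r$ and over both fields (Theorem~\ref{thm:rank}). Although \eqref{eq:SPRr} compares two $r$-tuples, the only obstruction is still a separated almost perpendicular \emph{pair}, now restricted to the common zeros of $r-1$ elements of $E$. As a consequence, for $r\ge2$ a Banach lattice has an SPR$_r$ subspace of dimension at least two if and only if it contains a lattice copy of $C[0,1]$.

\section{The sharp characterization of complex stable phase retrieval}\label{sec:sharp}

Over the reals, a subspace fails SPR if and only if it contains unit vectors $u,v$ with $\||u|\wedge|v|\|$ arbitrarily small \cite[Theorem 3.4]{FOPT}, and Bilokopytov \cite{Bil} found the exact relation between the constants. The complex characterization of \cite{CGH} needs a separation condition, since $u$ and $iu$ are always pointwise perpendicular. It was used in \cite{GHT}, with $m=\frac15$, to construct SPR subspaces of complex $C(K)$-spaces. Its proof relies on the orthogonal reduction of \cite{FOPT}, further versions of which appear in \cite{CI}. That reduction passes through an auxiliary Euclidean norm, at the cost of a constant. We work instead with the lattice norm of certain real planes in an ultrapower.

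For vectors $u,v$ in a real or complex Banach lattice, write
\[
 u\diamond v=|\re(u\overline v)|^{1/2}=\tfrac12\bigl||u+v|^2-|u-v|^2\bigr|^{1/2}.
\]
Let $\I=\{\zeta\in\K:\re\zeta=0\}$, which is $i\R$ or $\{0\}$. Then
\begin{equation}\label{eq:shear}
 (su)\diamond(tv)=|st|^{1/2}\,(u\diamond v),\qquad u\diamond(v+\zeta u)=u\diamond v\qquad(s,t\in\R,\ \zeta\in\I).
\end{equation}
We will also use the inequality \cite[Proposition 1.d.2]{LT}
\begin{equation}\label{eq:holder}
 \bigl\||a|^{1/2}|b|^{1/2}\bigr\|\le\|a\|^{1/2}\|b\|^{1/2}.
\end{equation}
Since $|u\diamond v-u'\diamond v|\le|u-u'|^{1/2}|v|^{1/2}$, it shows that $\diamond$ is uniformly continuous on bounded sets.

Two unit vectors $u,v$ form an \emph{$\eps$-almost perpendicular pair} if $\|u\diamond v\|<\eps$, and they are \emph{$m$-separated} if $d(u,v)\ge m$. Our starting point is the following.

\begin{theorem}[\cite{CGH}]\label{thm:CGH}
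For a subspace $E$ of a complex Banach lattice, the following are equivalent:
\begin{enumerate}
\item $E$ fails SPR.
\item For all $0<m<\frac1{\sqrt2}-\frac12$ and $\eps>0$, $E$ contains an $m$-separated $\eps$-almost perpendicular pair.
\item For some $m>0$ and all $\eps>0$, $E$ contains such a pair.
\end{enumerate}
\end{theorem}

\begin{defi}
Let $X$ be a complex Banach lattice of dimension at least two. A number $m>0$ is \textbf{admissible} for $X$ if every subspace of $X$ failing SPR contains $m$-separated $\eps$-almost perpendicular pairs for all $\eps>0$. The supremum of the admissible numbers is denoted by $m(X)$.
\end{defi}

A two dimensional \emph{real} subspace $V$ of a complex Banach lattice will be called an \emph{aligned plane} if $x\diamond iy=|\im(x\overline y)|^{1/2}=0$ for all $x,y\in V$. It suffices to check this on a basis, because $\im(x\overline y)$ is real bilinear and alternating. In a $C(K)$ representation, the condition says that the values taken by $V$ at each point lie on a real line through the origin. In particular,
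\begin{equation}\label{eq:pyth}
 |x+iy|=(|x|^2+|y|^2)^{1/2}\qquad(x,y\in V).
\end{equation}
Moreover, for $x,y\in V$ put $h=(|x|^2+|y|^2)^{1/2}$ and $x_\theta=x\cos\theta+y\sin\theta$. At each point there is then an angle $\sigma$ such that
\begin{equation}\label{eq:angle}
 |x_\theta|=h\,|\cos(\theta-\sigma)|\qquad\text{for all }\theta.
\end{equation}
We define $s(V)=\max\{d(x,y):x,y\in S_V\}$, where $S_V$ is the unit sphere of $V$. The minimum defining $d$ still runs over all complex unimodular scalars.

Fix a free ultrafilter $\cU$ on $\mathbb N$. The ultrapower $X_\cU$ is a Banach lattice with the same cotype as $X$, and for $p<\infty$ it is an $L_p$-space whenever $X$ is (see \cite{Hei}). Functional calculus in $X_\cU$ is computed on representatives, because the coordinate maps $\ell_\infty(X)\to X$ and the quotient map $\ell_\infty(X)\to X_\cU$ are lattice homomorphisms. By compactness of the circle, $d(x,y)=\lim_\cU d(x_n,y_n)$ whenever $(x_n)$ and $(y_n)$ represent $x$ and $y$.

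\begin{lemma}\label{lem:plane}
Let $E$ be a subspace of a complex Banach lattice $X$ which fails SPR. Then there is an aligned plane $V\subseteq X_\cU$ with the following property: if $0<m<s(V)$, or if $m=1$, then $E$ contains $m$-separated $\eps$-almost perpendicular pairs for all $\eps>0$.
\end{lemma}

\begin{proof}
Theorem~\ref{thm:CGH} gives $u_n,v_n\in S_E$ with $\inf_n d(u_n,v_n)>0$ and $\|u_n\diamond v_n\|\to0$. Their classes $u,v\in X_\cU$ are linearly independent over $\C$ and satisfy $u\diamond v=0$. So $V=\spn_\R\{u,iv\}$ is an aligned plane. Any $x,y\in S_V$ have representatives $x_n,y_n\in S_E$, and
\[
 \lim_\cU\|x_n\diamond iy_n\|=0,\qquad\lim_\cU d(x_n,iy_n)=d(x,y).
\]
This settles the case $m<s(V)$.

For $m=1$, choose $x,y\in S_V$ with $\dist(x,\R y)=1$. By \eqref{eq:pyth}, $\dist(x,\C y)=1$ as well. Passing to a subsequence of the representatives, we get $\|x_n\diamond iy_n\|\to0$ and $0<\dist(x_n,\C y_n)\to1$. Take norm one functionals $\vp_n$ on $Y_n=\spn\{x_n,y_n\}$ with $\vp_n(y_n)=0$ and $\vp_n(x_n)\to1$. The Bishop--Phelps--Bollob\'as theorem \cite{Bol} provides $x_n'\in S_{Y_n}$ and $\psi_n\in S_{Y_n^*}$ such that
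\[
 \psi_n(x_n')=1,\qquad\|x_n'-x_n\|\to0,\qquad\|\psi_n-\vp_n\|\to0.
\]
For large $n$, let $y_n'$ be the normalization of $y_n-\psi_n(y_n)x_n'$. Then $\|y_n'-y_n\|\to0$, so $\|x_n'\diamond iy_n'\|\to0$. Since $\psi_n(y_n')=0$, we also have $d(x_n',iy_n')\ge1$.
\end{proof}

We next estimate $s(V)$. For $1\le p\le\infty$, let $c_p$ be the norm of the cosine in $L_p([0,\pi],dt/\pi)$. Thus $c_p$ increases with $p$, $c_2=1/\sqrt2$ and $c_\infty=1$. The proof below begins with the argument showing that the James constant of a normed plane is at least $\sqrt2$ (Gao and Lau \cite{GL}). For $p>2$ it uses Lewis's change of density \cite{Lew}.

\begin{prop}\label{prop:planes}
Let $V$ be an aligned plane in a complex Banach lattice $Z$.
\begin{enumerate}
\item We have $s(V)\ge1$. If $s(V)=1$, then $Z$ contains $\ell_\infty^n$ isometrically for every $n$.
\item If $Z=L_p(\nu)$ with $1\le p<\infty$, then $s(V)\ge1/c_{\max\{p,2\}}$.
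\end{enumerate}
\end{prop}

\begin{proof}
(1) Let $x\in S_V$ be arbitrary. Moving along $S_V$ from $x$ to $-x$, we find $y\in S_V$ with $\|x+y\|=\|x-y\|=:\alpha$. The unit vectors $(x+y)/\alpha$ and $(x-y)/\alpha$ have the same property, with $2/\alpha$ in place of $\alpha$. Since $e^{-it}x+e^{it}y=(x+y)\cos t-i(x-y)\sin t$, equation \eqref{eq:pyth} gives
\begin{equation}\label{eq:circle}
 |x+e^{2it}y|=\bigl(|x+y|^2\cos^2t+|x-y|^2\sin^2t\bigr)^{1/2}.
\end{equation}
Hence
\begin{equation}\label{eq:max}
 \|x+e^{2it}y\|\ge\alpha\max\{|\cos t|,|\sin t|\}\ge\alpha/\sqrt2 .
\end{equation}
Applying this to both pairs, we obtain $s(V)\ge\max\{\alpha,2/\alpha\}/\sqrt2\ge1$.

Suppose that $s(V)=1$. Then $\alpha=\sqrt2$ and $d(x,y)=1$. By \eqref{eq:max}, the minimum defining $d(x,y)$ can only be attained at $\pm i$. Therefore $h=(|x|^2+|y|^2)^{1/2}$ has norm one. By \eqref{eq:angle}, the ellipse $D_x=\{ax+by:a,b\in\R,\ a^2+b^2\le1\}$ is contained in the unit ball $B_V$.

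Supporting lines of $B_V$ at $\pm x$ and $\pm y$ must be tangent to $D_x$. So $B_V$ lies in the parallelogram $\{ax+by:a,b\in[-1,1]\}$, and $D_x$ has maximal area among the ellipses in this parallelogram. It follows that $D_x$ is the John ellipse of $B_V$, which is unique and hence independent of $x$. As $x\in S_V$ was arbitrary and $x\in D_x$, we conclude that $B_V=D_x$. In other words, $\|x_\theta\|=1=\|h\|$ for all $\theta$.

Given $n\ge2$, put $\tau=\cos\frac{\pi}{2n}$ and
\[
 z_j=\frac{(|x_{j\pi/n}|-\tau h)^+}{1-\tau},\qquad j=1,\dots,n.
\]
By \eqref{eq:angle}, $0\le z_j\le h$, and $z_j$ is non-zero only at points where $\dist(\sigma-j\pi/n,\pi\mathbb Z)<\frac\pi{2n}$. Hence the $z_j$ are pairwise disjoint. Also, $|x_{j\pi/n}|\le\tau h+(1-\tau)z_j$ gives $\|z_j\|\ge1$. Consequently $\|\sum_ja_jz_j\|=\max_j|a_j|$ for all scalars $a_j$.

\smallskip\noindent
(2) If $p\le2$, then \eqref{eq:circle} and the reverse Minkowski inequality in $L_{p/2}$ give $\|x+e^{2it}y\|\ge\alpha$. Thus $s(V)\ge\max\{\alpha,2/\alpha\}\ge\sqrt2$.

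Let $p>2$. Among the pairs $x,y\in V$ for which $h=(|x|^2+|y|^2)^{1/2}$ has norm one, choose one with the largest determinant relative to a fixed basis. Put $y_\theta=x_{\theta+\pi/2}$, so that $|x_\theta|^2+|y_\theta|^2=h^2$. All the pairs $(e^tx_\theta,e^{-t}y_\theta)$ have the same determinant. By maximality, the function
\[
 t\longmapsto\int\bigl(e^{2t}|x_\theta|^2+e^{-2t}|y_\theta|^2\bigr)^{p/2}\,d\nu
\]
attains its minimum at $t=0$. Differentiating, we get
\[
 \int|x_\theta|^2h^{p-2}\,d\nu=\int|y_\theta|^2h^{p-2}\,d\nu=\tfrac12\qquad\text{for all }\theta.
\]
The same identity at $\theta+\pi/4$ shows that $\int x_\theta\overline{y_\theta}\,h^{p-2}\,d\nu=0$, because $x_\theta\overline{y_\theta}$ is real valued.

By \eqref{eq:angle} and Fubini's theorem, the mean of $\|x_\theta\|^p+\|y_\theta\|^p$ over $\theta\in[0,\pi]$ is $2c_p^p$. By the arithmetic--geometric mean inequality, some $\theta$ satisfies $\|x_\theta\|\|y_\theta\|\le c_p^2$. For this $\theta$ and any unimodular $\lambda$, H\"older's inequality gives
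\begin{align*}
 \Bigl\|\frac{x_\theta}{\|x_\theta\|}-\lambda\frac{y_\theta}{\|y_\theta\|}\Bigr\|^2
 &\ge\int\Bigl|\frac{x_\theta}{\|x_\theta\|}-\lambda\frac{y_\theta}{\|y_\theta\|}\Bigr|^2h^{p-2}\,d\nu\\
 &=\frac1{2\|x_\theta\|^2}+\frac1{2\|y_\theta\|^2}\ge\frac1{\|x_\theta\|\|y_\theta\|}\ge\frac1{c_p^2}.\qedhere
\end{align*}
\end{proof}

We can now prove the first main result.

\begin{theorem}[Optimal separation]\label{thm:sharp}
Let $X$ be a complex Banach lattice of dimension at least two. For a subspace $E$ of $X$, the following are equivalent:
\begin{enumerate}
\item $E$ fails SPR.
\item For every $\eps>0$ there are $u,v\in S_E$ with $\min_{|\lambda|=1}\|u-\lambda v\|\ge1$ and $\||\re(u\overline v)|^{1/2}\|<\eps$.
\end{enumerate}
In particular, $m(X)\ge1$. Moreover:
\begin{itemize}
\item[(a)] $m(X)>1$ if and only if $X$ has finite cotype.
\item[(b)] If $X$ is an infinite dimensional $L_p$-space with $1\le p<\infty$, then $m(X)=1/c_{\max\{p,2\}}$.
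\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:plane} gives $(1)\Rightarrow(2)$, and Theorem~\ref{thm:CGH} gives the converse.

\smallskip\noindent
\emph{Lower bounds for $m(X)$.} If $X$ is an $L_p$-space, then so is $X_\cU$. Hence $m(X)\ge1/c_{\max\{p,2\}}$ by Lemma~\ref{lem:plane} and Proposition~\ref{prop:planes}(2).

Now let $X$ be arbitrary and suppose that $m(X)=1$. Since $1+\frac1n$ is not admissible, Lemma~\ref{lem:plane} yields aligned planes $V_n\subseteq X_\cU$ with $s(V_n)\le1+\frac1n$. Their ultraproduct $V$ has real dimension two, so it is an aligned plane in $(X_\cU)_\cU$, and $s(V)\le1$. By Proposition~\ref{prop:planes}(1), $(X_\cU)_\cU$ contains every $\ell_\infty^n$ isometrically. Therefore $X$ does not have finite cotype.

\smallskip\noindent
\emph{Upper bounds for $m(X)$.} Let $1\le p\le\infty$, and let $\|\cdot\|_{p,n}$ be the $L_p$-norm for the uniform probability on $\{1,\dots,n\}$. Assume that for each $n$ there are disjoint positive vectors $z_1^n,\dots,z_n^n\in X$ such that
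\begin{equation}\label{eq:copies}
 \|a\|_{p,n}\le\Bigl\|\sum_{j=1}^na_jz_j^n\Bigr\|\le\bigl(1+\tfrac1n\bigr)\|a\|_{p,n}\qquad(a\in\C^n).
\end{equation}
This holds in every infinite dimensional $L_p$-space. With $p=\infty$, it holds in every Banach lattice without finite cotype (see \cite[Section 1.f]{LT}, in particular Theorem 1.f.12). To finish the proof of (a) and (b), it suffices to show that under \eqref{eq:copies} every admissible $m$ satisfies $m\le\min\{\sqrt2,1/c_p\}$.

Let $T$ be the complex span of $\cos t$ and $\sin t$ in $L_p([0,\pi],dt/\pi)$. For $n\ge2$, define an injective operator $J_n:T\to X$ by $J_nu=\sum_ju(j\pi/n)z_j^n$. Then $\|J_nu\|\to\|u\|_p$ uniformly on $S_T$. The subspace $J_n(T)$ fails SPR, since the images of $e^{it}$ and $e^{-it}$ are linearly independent and have the same modulus.

Let $m$ be admissible. By compactness, there are $u_n,w_n\in T$ such that $J_nu_n$ and $J_nw_n$ are $m$-separated unit vectors with $J_nu_n\diamond iJ_nw_n=0$. The last equation says that $u_n\overline{w_n}$ is real at the points $j\pi/n$. Passing to the limit along a subsequence, we obtain $m$-separated $u,w\in S_T$ such that $u\overline w$ is real valued.

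Write $u=a\cos t+b\sin t$ and $w=a'\cos t+b'\sin t$. These functions are linearly independent, so $z\mapsto(a+bz)/(a'+b'z)$ is a M\"obius transformation. It preserves $\R\cup\{\infty\}$, and hence $(a,b,a',b')$ is a complex multiple of a real vector. After multiplying $u$ and $w$ by a common unimodular scalar, we therefore have
\[
 u(t)=c_p^{-1}\cos(t-\alpha),\qquad w(t)=c_p^{-1}\cos(t-\beta)
\]
for some $\alpha,\beta\in\R$. The norm of $T$ is Euclidean on the real valued functions. Thus $\|u+w\|_p^2+\|u-w\|_p^2=4$, which gives $m\le\sqrt2$. Finally,
\[
 u(t)-e^{i(\alpha-\beta)}w(t)=-i\,c_p^{-1}\sin(\alpha-\beta)\,e^{i(t-\beta)},
\]
which gives $m\le1/c_p$.
\end{proof}

For example, $m(c_0)=m(C[0,1])=1$, $m(L_4)=(8/3)^{1/4}$ and $m(L_1)=m(L_2)=\sqrt2$.

\section{A characterization of stable phase retrieval of arbitrary rank}\label{sec:rank}

In this section the scalars may be real or complex. For $\K=\R$ and $r=2$, inequality \eqref{eq:SPRr} concerns the recovery of $f_1+if_2$ up to a global phase and conjugation. This is the \emph{conjugate phase retrieval} of Evans and Lai \cite{EL}. Uniqueness for vector valued functions was studied by Chen, Cheng and Sun \cite{CCS}. For $\K=\C$, the problem models the tomography of mixed states of rank at most $r$.

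In finite dimensions, Balan and Dock \cite{BD} proved that uniqueness implies Lipschitz recovery of the matrix $ff^*$ from the squared measurements; see \cite{CDI} for a version for super operators. They also proved that the analogue of \eqref{eq:SPRr} for finite frames fails when $r>1$ \cite[Theorem 4.9]{BD}. So in higher rank there are obstructions which Theorem~\ref{thm:CGH} does not detect. We will see that they all come from quotients of the lattice.

Let $F$ be a finite dimensional subspace of $X$, and let $I_F$ be the closed ideal generated by $F$. Then $X/I_F$ is a Banach lattice and the quotient map is a lattice homomorphism. Write $\|z\|_F=\dist(z,I_F)$, so that $\|z\|_F\le\dist(z,F)$. In $C(K)$, and in $L_p(\mu)$ for $p<\infty$, $\|z\|_F$ is the norm of the restriction of $z$ to the common zero set of $F$. In general, if the entries of a tuple $w$ span $F$, then
\begin{equation}\label{eq:quotient}
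 \|z\|_F=\inf_{N>0}\bigl\|(|z|-N|w|)^+\bigr\|.
\end{equation}
Indeed, $|z|\wedge N|w|\in I_F$, while $(|z|-N|w|)^+\le|z-y|$ whenever $|y|\le N|w|$.

\begin{defi}\label{def:pi}
The \textbf{perpendicularity constant of rank $r$} of a non-zero subspace $E$ is
\[
 \pi_r(E)=\inf\|x\diamond y\|_F ,
\]
where the infimum runs over all subspaces $F\subseteq E$ with $\dim F<r$ and all $x,y\in E$ with $\dist(x,F)=\dist(y,F+\I x)=1$.
\end{defi}

By \eqref{eq:shear}, we may add an element of $\I x$ to $y$. Hence the infimum does not change if we also require $\dist(y,F)=1$.

We first show that a single functional detects the distance between two tuples. For $\vp\in X^*$ and $f\in X^r$, let $\vp f=(\vp(f_1),\dots,\vp(f_r))$, and denote the Euclidean norm of $\K^r$ by $|\cdot|$. For $r=1$ the next lemma is \cite[Remark 2.3]{GHT}. In general it is a variant of the comparison by Goffin and Hoffman \cite{GH} between the Hausdorff distance of two ellipsoids and the distance of their matrices. We give a direct proof.

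\begin{lemma}\label{lem:functional}
For all $f,g\in X^r$ there is $\vp\in B_{X^*}$ such that $d(f,g)\le12r^2\bigl||\vp f|-|\vp g|\bigr|$.
\end{lemma}

\begin{proof}
We may assume $d(f,g)>0$. Let $Y$ be the span of the entries of $f$ and $g$. By John's theorem, $Y$ has a Hilbert norm with $\|\cdot\|\le\|\cdot\|_H\le\sqrt{2r}\|\cdot\|$. Regard $f$ and $g$ as operators from $\K^r$ to this Hilbert space, and set
\[
 \Delta=\max_{\|\xi\|_H\le1}\bigl||f^*\xi|-|g^*\xi|\bigr|.
\]
If $\xi$ attains the maximum, then $(2r)^{-1/2}\la\cdot,\xi\ra$ extends to some $\vp\in B_{X^*}$ with $||\vp f|-|\vp g||=\Delta/\sqrt{2r}$. Since $8\sqrt2<12$, it suffices to prove that $d(f,g)\le8r^{3/2}\Delta$.

Neither side changes if $f$ or $g$ is multiplied on the right by a unitary matrix. By the polar decomposition, we may assume $f^*g\ge0$. Then $u=\frac{f+g}2$ and $v=\frac{f-g}2$ satisfy
\[
 u^*v=v^*u,\qquad v^*v\le u^*u.
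\]
Multiplying $f$ and $g$ by a common unitary matrix, we may also assume that the entries $u_j$ are orthogonal, with Hilbert norms $\mu_1\ge\dots\ge\mu_r$. We have $\|v_j\|_H\le\mu_j$, so the indices with $\mu_j=0$ can be discarded.

Let $\xi_j=u_j/\mu_j$, and let $P_j$ be the orthogonal projection onto $\{\xi_1,\dots,\xi_{j-1}\}^\perp$. As $u^*v$ is self-adjoint, $\mu_k|\la v_j,\xi_k\ra|=\mu_j|\la v_k,\xi_j\ra|$. Thus $|\la v_j,\xi_k\ra|\le|\la v_k,\xi_j\ra|$ for $k<j$, and
\[
 M^2:=\sum_j\|v_j\|_H^2=\sum_j\|P_jv_j\|_H^2+\sum_{k<j}|\la v_j,\xi_k\ra|^2\le2\sum_j\|P_jv_j\|_H^2 .
\]
Fix $j$ such that $\beta:=\|P_jv_j\|_H\ge M/\sqrt{2r}$. Note that $\mu_j\ge\beta>0$.

Consider the self-adjoint operator $S=uv^*+vu^*=\frac12(ff^*-gg^*)$. If $\xi$ lies in the range of $P_j$ and $\|\xi\|_H=1$, then $|f^*\xi|$ and $|g^*\xi|$ are at most $\mu_j+M$. So $|\la S\xi,\xi\ra|\le\Delta(\mu_j+M)$, and therefore $\|P_jSP_j\|\le\Delta(\mu_j+M)$.

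On the other hand, $v^*u=u^*v$ gives $Su_j=uu^*v_j+\mu_j^2v_j$. The operator $uu^*$ is positive and commutes with $P_j$, and $P_ju_j=u_j$. Hence
\[
 \mu_j^2\beta^2\le\la Su_j,P_jv_j\ra\le\Delta(\mu_j+M)\,\mu_j\beta .
\]
It follows that $\beta\le(1+M/\mu_j)\Delta\le(1+\sqrt{2r})\Delta$, and so $M\le4r\Delta$. Finally,
\[
 d(f,g)\le2\|v\|\le2\sum_j\|v_j\|\le2\sqrt r\,M\le8r^{3/2}\Delta.\qedhere
\]
\end{proof}

The following is our second main result. For $r=1$ the only possible $F$ is $\{0\}$, and over $\C$ we recover the equivalence $(1)\Leftrightarrow(3)$ of Theorem~\ref{thm:CGH}. The proof does not use that theorem.

\begin{theorem}[Stable phase retrieval of rank $r$]\label{thm:rank}
Let $E$ be a non-zero subspace of a real or complex Banach lattice $X$, and let $r\ge1$. Then, with the convention $1/0=\infty$,
\begin{equation}\label{eq:bounds}
 \frac1{5\,\pi_r(E)}\le C_r(E)\le\frac{288\,r^4}{\pi_r(E)^2}.
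\end{equation}
If $\dim E>r$, the following are equivalent:
\begin{enumerate}
\item $E$ fails SPR$_r$.
\item There is $m>0$ such that for every $\eps>0$ one can find a subspace $F\subseteq E$ with $\dim F<r$ and vectors $u,v\in E$ whose classes in $E/F$ are $m$-separated unit vectors and which satisfy $\||\re(u\overline v)|^{1/2}\|_F<\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The lower bound in \eqref{eq:bounds}.} Assume that $C_r(E)<\infty$. Let $F,x,y$ be as in Definition~\ref{def:pi}, with $\dist(y,F)=1$, and put $h=x\diamond y$. Take $w\in E^{r-1}$ whose entries span $F$ (if $r=1$, then $w$ is empty and $|w|=0$). For $t>0$, let
\[
 f_t=(x+y,tw),\qquad g_t=(x-y,tw).
\]
Pointwise, we have
\[
 \bigl||f_t|-|g_t|\bigr|\,(|f_t|+|g_t|)=4h^2,\qquad|f_t|+|g_t|\ge\max\{2h,2t|w|\}.
\]
For $N>0$ we also have $h^2\le h(h-N|w|)^++Nh|w|$. Together these give
\[
 \bigl||f_t|-|g_t|\bigr|\le2(h-N|w|)^++\frac{2N}t\,h .
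\]
By \eqref{eq:quotient},
\begin{equation}\label{eq:limsup}
 \limsup_{t\to\infty}\||f_t|-|g_t|\|\le2\|h\|_F .
\end{equation}

Next we bound $d(f_t,g_t)$ from below. Let $U$ be a unitary matrix with first row $(\zeta,b)$, where $b\in\K^{r-1}$, and put $\rho=\|f_t-g_tU\|$. Modulo $F$, the tuple $f_t-g_tU$ equals $\bigl(x+y-\zeta(x-y),\,-(x-y)b\bigr)$. Since $\|za\|\le\|z\|$ for every $z\in X^r$ and every unit column $a\in\K^r$, we get
\[
 \dist\bigl(x+y-\zeta(x-y),F\bigr)\le\rho,\qquad|b|\dist(x-y,F)\le\rho .
\]
Now $1-|\zeta|\le(1-|\zeta|^2)^{1/2}=|b|$. So a unimodular scalar $\lambda$ nearest to $\zeta$ satisfies
\[
 \dist\bigl((1-\lambda)x+(1+\lambda)y,F\bigr)\le2\rho .
\]
In the real case the left side equals $2$. In the complex case, writing $\lambda=e^{2i\theta}$, it equals
\[
 2\dist(y\cos\theta-ix\sin\theta,F)\ge2\max\{|\cos\theta|,\ |\sin\theta|-|\cos\theta|\}\ge\frac2{\sqrt5}.
\]
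Thus $d(f_t,g_t)\ge1/\sqrt5$ for all $t$. With \eqref{eq:limsup}, this yields $1\le2\sqrt5\,C_r(E)\|h\|_F$, and the lower bound follows.

\smallskip\noindent
\emph{The upper bound in \eqref{eq:bounds}.} Let $f,g\in E^r$ with $d(f,g)>0$. After rescaling both tuples and replacing $g$ by some $gU$, we may assume that $d(f,g)=\|f-g\|=2$. Put
\[
 u=\frac{f+g}2,\qquad v=\frac{f-g}2,\qquad\delta=\||f|-|g|\|,\qquad c=\frac1{12r^2},
\]
so that $\|v\|=1$. Lemma~\ref{lem:functional} gives $\vp\in B_{X^*}$ with $||\vp f|-|\vp g||\ge2c$. Multiplying $f$ and $g$ by a common unitary matrix, we may assume that $\vp u=(\vp(u_1),0,\dots,0)$. Then $\vp$ vanishes on
\[
 F=\spn\{u_2,\dots,u_r\}.
\]

By the triangle inequality, $2|\vp(u_1)|=|\vp f+\vp g|$ lies between $||\vp f|-|\vp g||$ and $|\vp f|+|\vp g|$. Hence $|\vp(u_1)|\ge c$, and
\[
 4\bigl|\re\bigl(\vp(u_1)\overline{\vp(v_1)}\bigr)\bigr|=\bigl||\vp f|^2-|\vp g|^2\bigr|\ge4c\,|\vp(u_1)| .
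\]
The left side does not change when an element of $F+\I u_1$ is added to $v_1$. Therefore
\[
 a:=\dist(u_1,F)\ge c,\qquad b:=\dist(v_1,F+\I u_1)\ge c .
\]
Applying Definition~\ref{def:pi} to $u_1/a$ and $v_1/b$, we obtain $\|u_1\diamond v_1\|_F^2\ge ab\,\pi_r(E)^2$.

The vectors $u_2,\dots,u_r$ vanish in $X/I_F$. So the following relations hold between the images in that lattice:
\[
 2\,(u_1\diamond v_1)=\bigl||f|-|g|\bigr|^{1/2}(|f|+|g|)^{1/2},\qquad|f|+|g|\le2|u_1|+2|v| .
\]
Since $\|u_1\|_F\le a$ and $\|v\|=1$, inequality \eqref{eq:holder} in $X/I_F$ gives $4\|u_1\diamond v_1\|_F^2\le2(a+1)\delta$. Consequently
\[
 \pi_r(E)^2\le\frac{a+1}{2ab}\,\delta\le\frac\delta{c^2}=144\,r^4\delta .
\]
As $d(f,g)=2$, this is the upper bound.

\smallskip
By \eqref{eq:bounds}, condition (1) is equivalent to $\pi_r(E)=0$.

\smallskip\noindent
$(2)\Rightarrow(1)$ If $u,v$ are unit vectors in a normed space and $\zeta\in\K$, then $||\zeta|-1|\le\|v-\zeta u\|$, and so $d(u,v)\le2\|v-\zeta u\|$. Applied in $E/F$ to the vectors in (2), this gives $\dist(v,F+\I u)\ge m/2$. By \eqref{eq:shear}, $\pi_r(E)\le(2/m)^{1/2}\eps$ for every $\eps>0$.

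\smallskip\noindent
$(1)\Rightarrow(2)$ Choose $F_n,x_n,y_n$ as in Definition~\ref{def:pi}, with $\dist(y_n,F_n)=1$ and $\|x_n\diamond y_n\|_{F_n}\to0$. Let $\lambda_n$ be a unimodular scalar minimizing $\eta_n=\dist(y_n-\lambda_nx_n,F_n)$. If $\eta_n$ does not tend to zero, a subsequence gives (2).

Suppose that $\eta_n\to0$. From $1=\dist(y_n,F_n+\I x_n)\le\eta_n+|\re\lambda_n|$ we get $|\re\lambda_n|\to1$. Moreover,
\[
 |\re\lambda_n|^{1/2}|x_n|=x_n\diamond(\lambda_nx_n)\le x_n\diamond y_n+|x_n|^{1/2}|y_n-\lambda_nx_n|^{1/2}.
\]
Hence $\|x_n\|_{F_n}\to0$, by \eqref{eq:holder} in $X/I_{F_n}$. Since $\dim(E/F_n)\ge2$, there is $z_n\in E$ with $\dist(z_n,F_n)=\dist(z_n,F_n+\K x_n)=1$. The classes of $x_n$ and $z_n$ are $1$-separated, and $\|x_n\diamond z_n\|_{F_n}\le\|x_n\|_{F_n}^{1/2}\to0$.
\end{proof}

Every separable Banach space embeds into $C[0,1]$ as an SPR subspace; see \cite{FOPT} for real scalars and \cite[Proposition 2.4]{GHT} for complex scalars. This remains true in higher rank, where the presence of $C[0,1]$ also becomes necessary.

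\begin{cor}\label{cor:C01}
Let $X$ be a real or complex Banach lattice and let $r\ge2$. The following are equivalent:
\begin{enumerate}
\item Some subspace of $X$ of dimension at least two does SPR$_r$.
\item $X$ has a closed sublattice which is lattice isomorphic to $C[0,1]$.
\item Every separable Banach space is isomorphic to a subspace of $X$ which does SPR$_k$ for all $k\ge1$.
\end{enumerate}
\end{cor}

\begin{proof}
$(1)\Rightarrow(2)$ Let $E$ be such a subspace, so that $\pi_r(E)>0$. Taking $y=x$ in Definition~\ref{def:pi} shows that $\|x\|_F\ge\pi_r(E)\dist(x,F)$ for every $x\in E$ and every one dimensional $F\subseteq E$.

Fix linearly independent $a,b\in E$ and put $h=|a|+|b|$. Functional calculus defines a bounded lattice homomorphism $J:C[0,1]\to X$ by $J\psi=h\,\psi(|a|/h)$. For $t\in[0,1]$, let $F_t$ be the span of $(1-t)a-tb$. In $X/I_{F_t}$ we have $|a|=th$, and hence $J\psi=\psi(t)h$. Therefore
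\[
 \|J\psi\|\ge|\psi(t)|\,\|a+b\|_{F_t}\ge|\psi(t)|\,\pi_r(E)\dist(a+b,F_t).
\]
The last distance is a positive continuous function of $t\in[0,1]$, so $J$ is bounded below.

\smallskip\noindent
$(2)\Rightarrow(3)$ Lattice isomorphisms preserve SPR$_k$, so we may take $X=C[0,1]$. If $G$ is separable, then $B_{G^*}$ with the weak$^*$ topology is compact, metrizable, connected and locally connected. By the Hahn--Mazurkiewicz theorem, there is a continuous surjection $\gamma:[0,1]\to B_{G^*}$. The map $x\mapsto\gamma(\cdot)(x)$ embeds $G$ isometrically into $C[0,1]$. Every functional of norm at most one on its range $E$ is a point evaluation. So $C_k(E)\le12k^2$ by Lemma~\ref{lem:functional}.

\smallskip\noindent
$(3)\Rightarrow(1)$ is immediate.
\end{proof}

In particular, for $r\ge2$ no subspace of dimension at least two of an order continuous Banach lattice does SPR$_r$. Thus the instability found for finite frames in \cite{BD} occurs in every $L_p(\mu)$ with $p<\infty$, and it also affects conjugate phase retrieval there.

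\begin{rem}
The subspaces $F$ of dimension exactly $r-1$ cannot be omitted from Definition~\ref{def:pi}. Indeed, for each $r\ge2$ there is a finite dimensional subspace $E$ of a $C(K)$-space which does SPR$_{r-1}$ and fails SPR$_r$, although every $f\in E^r$ is determined by $|f|$ up to a unitary matrix.
\end{rem}

\begin{proof}
Let $\Sigma$ be the Euclidean unit sphere of $\K^r$ and let $K=\{\xi\in\Sigma:|\xi_1|\le\frac12\}$. Let $E_0\subseteq C(\Sigma)$ and $E\subseteq C(K)$ consist of the restrictions of the linear functions on $\K^r$. Restriction to $K$ is an isomorphism of $E_0$ onto $E$. Every norm one functional on $E_0$ is a point evaluation, so $E_0$ does SPR$_k$ for all $k$ by Lemma~\ref{lem:functional}. A Hermitian form is determined by its values on $K$. Hence, for $f\in E^r$, the function $|f|$ determines $f$ up to a unitary matrix.

The coordinate functions $\xi_2,\dots,\xi_r$ have no common zero in $K$. So $\pi_r(E)=0$, and $E$ fails SPR$_r$.

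If $\dim F\le r-2$, the common zeros of $F$ in $\K^r$ form a subspace $W$ of dimension at least two. It contains a unit vector with first coordinate zero, so $K\cap W$ contains a cap of radius $\frac12$ of the sphere $\Sigma\cap W$. By unitary invariance and equivalence of norms, there is $\kappa>0$, depending only on $r$, such that $\max_{K\cap W}|q|\ge\kappa\max_{\Sigma\cap W}|q|$ for every Hermitian form $q$. Apply this to $q=\re(x\overline y)$. Since $\pi_{r-1}(E_0)>0$ by \eqref{eq:bounds}, and the norms of $E_0$ and $E$ are equivalent, we get $\pi_{r-1}(E)>0$. Hence $E$ does SPR$_{r-1}$.
\end{proof}

\end{document}
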